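# NONEXPANSIVE RETRACTS AND MULTI-VALUED QUASI-VARIATIONAL INEQUALITIES IN A TYPICAL SEPARABLE UNIFORMLY SMOOTH SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we show that every separable uniformly smooth real Banach space of dimension at least three has a residual set of equivalent norms with two rigidity properties. First, a nonexpansive self-mapping of the space which fixes three non-collinear points is the identity. Hence the nonexpansive retracts are exactly the points, segments, rays, lines and the whole space. Second, every accretive mapping with nonempty values on an open set is single-valued outside a countable set. For these norms, this determines the constraint sets to which the retraction method for multi-valued quasi-variational inequalities applies. We also show that every separable real Banach space can be renormed so that each norm-one linear projection is the identity or has rank one.

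## 1. Introduction

Variational inequalities governed by accretive mappings are usually solved by iterating a sunny nonexpansive retraction onto the constraint set. In a Hilbert space, every nonempty closed convex set has such a retraction. In other Banach spaces its existence is an assumption, and the reach of the method depends on which sets satisfy it.

Noor, Moudafi and Xu [16], and then Kazmi, Bhat and Khan [13], used this method for multi-valued quasi-variational inequalities (in short, MQVI) in uniformly smooth spaces. The work [13] was prompted by a result of He [11]: a lower semicontinuous $\phi$-strongly accretive mapping is single-valued. Two questions lie behind these papers. Which constraint sets are admissible? How multi-valued can an accretive mapping be when no continuity is assumed?

Bruck [5] and Reich [18] related the first question to fixed point sets of nonexpansive mappings. Gruber [10] studied such sets in finite dimension. For linear retractions, Bohnenblust [2] found finite-dimensional spaces without nontrivial norm-one projections, and Bosznay and Garay [3] showed that these spaces are typical; see [14] for quantitative results. Randrianantoanina [17] asked whether an infinite-dimensional space can be renormed to have the same property. For the second question, Veselý [19] obtained Baire category results on the exceptional set. Already for monotone mappings in a Hilbert space, that set can be a whole hyperplane.

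In this paper, we answer both questions for a typical equivalent norm on any separable uniformly smooth space of dimension at least three (Theorem 3.2). The admissible constraint sets are the whole space and the closed convex subsets of lines. The sets on which an everywhere defined accretive mapping can be multi-valued are the countable sets. On $\ell_2$, such norms can be taken arbitrarily close to the Hilbert norm and with the smoothness $\rho_E(t)\le ct^2$ required in [13]. By a separate construction, we answer the renorming question of [17] for all separable real Banach spaces (Theorem 3.3). Our contribution concerns infinite-dimensional spaces; finite dimension is included because the proofs cover it.

## 2. Preliminaries

All spaces are real, and countable sets may be finite or empty. We write $\langle\cdot,\cdot\rangle$ for the pairing of a Banach space $E$ with $E^\star$, $2^E$ for the family of nonempty subsets of $E$, and

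$$\rho_E(t)=\sup\{\tfrac12(\|x+y\|+\|x-y\|)-1:\ \|x\|=1,\ \|y\|\le t\}.$$

Unless stated otherwise, $E$ is *uniformly convex and uniformly smooth*. The normalized duality mapping $J$, defined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, is then a homeomorphism of $E$ onto $E^\star$. It is uniformly continuous on bounded sets, and $J(tx)=tJx$ for $t\in\mathbb R$. If $\{x_k\},\{y_k\}$ are bounded and $\limsup_k\langle x_k-y_k,Jx_k-Jy_k\rangle\le0$, then $x_k-y_k\to0$.

Let $F,K:E\to2^E$ and $g:E\to E$, where every $K(x)$ is closed and convex. The MQVI is to find $x\in E$ and $\xi\in F(x)$ such that $g(x)\in K(x)$ and

$$\langle \xi,J(y-g(x))\rangle\ge0,\quad\forall y\in K(x).\tag{1}$$

**Some special cases.**

(1) The problem of [13] corresponds to $F(x)=\{N(u,v,w):u\in T(x),\ v\in A(x),\ w\in S(x)\}$, where $T,A,S$ are multi-valued and $N$ is single-valued.

(2) If $g=I$, $K(x)\equiv K$ and $F(x)=\{x-z\}$ for a given $z\in E$, the problem is to find $x\in K$ such that

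$$\langle x-z,J(y-x)\rangle\ge0,\quad\forall y\in K.\tag{2}$$

**Definition 2.1.** An operator $A\subset E\times E$, with domain $D(A)$, is

(a) *accretive*, if $\langle u-v,J(x-y)\rangle\ge0$ whenever $u\in A(x)$ and $v\in A(y)$;

(b) *m-accretive*, if in addition $I+\lambda A$ is onto for every $\lambda>0$.

Accretivity is equivalent to the nonexpansiveness of all the resolvents $(I+\lambda A)^{-1}$, and an m-accretive operator has no proper accretive extension [1].

**Definition 2.2.** A set $K\subset E$ is a *nonexpansive retract* if there is a nonexpansive $P_K:E\to K$ which fixes $K$ pointwise. The retraction is *sunny* if $P_K(P_Kz+t(z-P_Kz))=P_Kz$ for all $z\in E$, $t\ge0$. An *interval* is a nonempty closed convex subset of a line.

**Lemma 2.1.**

(a) ([5]) *A retraction $P_K$ is sunny and nonexpansive if and only if $x=P_Kz$ solves (2) for every $z\in E$.*

(b) ([18]) *The fixed point set of a nonexpansive $R:E\to E$, if nonempty, is closed, convex and the range of a sunny nonexpansive retraction.*

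(c) ([4]) *If $R:E\to E$ is nonexpansive, $h_k\rightharpoonup h$ and $h_k-Rh_k\to0$, then $Rh=h$.*

The algorithms of [13,16] rest on the following hypothesis. We use it only in Corollary 3.2.

**Assumption 2.1.** The sunny nonexpansive retractions $P_{K(x)}$ exist, and for some $\nu>0$,

$$\|P_{K(x)}z-P_{K(y)}z\|\le\nu\|x-y\|,\quad\forall x,y,z\in E.$$

For a nonempty closed convex $C\subset E$, let $\pi_C$ be the nearest point mapping, and let $V_C$ be the closed linear span of $C-C$. For $c\in C$, put

$$N_C(c)=\{f\in E^\star:\langle y-c,f\rangle\le0,\ \forall y\in C\}.$$

Thus $c=\pi_Cz$ if and only if $J(z-c)\in N_C(c)$. We also put

$$A_C(h)=\{c\in C:Jh\in N_C(c)\},\qquad Z_C(c)=J^{-1}(N_C(c)),\qquad Y_C=J^{-1}(V_C^\perp).$$

Let $\mathcal C(E)$ be the family of those $C$ for which $I-\pi_C$ is nonexpansive. It is invariant under translations. Part (b) of the next lemma is a rescaled form of the classical convergence of Yosida approximations [1].

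**Lemma 2.2.**

(a) *$C\in\mathcal C(E)$ if and only if $A_C$ is accretive, and then $A_C$ is m-accretive.*

(b) *Every nonempty value of an m-accretive operator belongs to $\mathcal C(E)$.*

(c) *If $C\in\mathcal C(E)$ and $f\in E^\star$ attains its maximum on $C$, then the set of maximizers belongs to $\mathcal C(E)$.*

*Proof.* (a) For $\lambda>0$, the relation $z\in h+\lambda A_C(h)$ is equivalent to $h=\lambda(I-\pi_C)(z/\lambda)$.

(b) Let $C=A(x)\ne\emptyset$. By maximality, $C$ is closed and convex. Given $z\in E$, solve $x_\lambda+\lambda u_\lambda=x+\lambda z$ with $u_\lambda\in A(x_\lambda)$. The mapping

$$R_\lambda z=(x_\lambda-x)/\lambda=z-u_\lambda$$

is nonexpansive. For $c\in C$ we have $\langle u_\lambda-c,JR_\lambda z\rangle\ge0$, whence $\|z-u_\lambda\|\le d(z,C)$. In particular $x_\lambda\to x$ as $\lambda\to0$. By continuity of $J$ and maximality, each weak cluster point of $u_\lambda$ belongs to $C$, and so equals $\pi_Cz$. Thus $I-\pi_C$ is the pointwise weak limit of $R_\lambda$, and it is nonexpansive.

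(c) The set of maximizers is $A_C(J^{-1}f)$. Apply (a) and (b). □

**Lemma 2.3.** *Let $\Omega\subset E$ be open and convex, and let $F:\Omega\to2^E$ be accretive. Then there is an accretive $\widehat F:\Omega\to2^E$ such that each $\widehat F(x)$ contains $F(x)$, is bounded and belongs to $\mathcal C(E)$.*

*Proof.* Define the closed convex sets

$$\widehat F(x)=\{c\in E:\langle c-v,J(x-y)\rangle\ge0,\ \forall y\in\Omega,\ v\in F(y)\}\supset F(x).$$

Comparing elements of $\widehat F(x)$ and $\widehat F(y)$ with one element of $F((x+y)/2)$ shows that $\widehat F$ is accretive.

Local boundedness follows by the usual argument (cf. [9]). Let $x_k\to x$ and $u_k\in\widehat F(x_k)$. Fix a small $r>0$ and put

$$\omega_k=\sup_{\|h\|\le r}\|J(h+x-x_k)-Jh\|\to0.$$

Comparison with an element of $F(x+h)$ gives $\langle u_k,Jh\rangle\le M_h+\omega_k\|u_k\|$ for $\|h\|\le r$, with $M_h$ independent of $k$. By the uniform boundedness principle, $u_k/(1+\omega_k\|u_k\|)$ is bounded. Hence so is $u_k$.

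Fix $x$ and put $C=\widehat F(x)$. For $h\in E$, choose $u_k(h)\in F(x+h/k)$ for large $k$, and let $a(h)$ be its weak limit along a fixed free ultrafilter. Continuity of $J$ gives $a(h)\in C$. Passing to the limit in the accretivity inequalities gives

$$a(h)\in A_C(h),\qquad\langle a(h)-a(h'),J(h-h')\rangle\ge0.$$

Now let $c\in A_C(h)$, $c'\in A_C(h')$ and $f=J(h-h')$. For $s>0$, put $h_s=J^{-1}(Jh-sf)$ and $h_s'=J^{-1}(Jh'+sf)$. On $C$, the point $c$ maximizes $Jh$, and $a(h_s)$ maximizes $Jh-sf$. Hence $\langle c-a(h_s),f\rangle\ge0$. Similarly, $\langle a(h_s')-c',f\rangle\ge0$. Therefore

$$\langle c-c',f\rangle\ge\langle a(h_s)-a(h_s'),f\rangle\ge-(\operatorname{diam}C)\|f-J(h_s-h_s')\|.$$

The right side tends to $0$ as $s\to0$. So $A_C$ is accretive, and Lemma 2.2(a) applies. □

**Lemma 2.4.** *Let $C\in\mathcal C(E)$ and $c\in C$.*

(a) *$Z_C(c)$ is a closed convex cone and is the fixed point set of a nonexpansive self-mapping of $E$. Moreover $Z_C(c)\cap(-Z_C(c))=Y_C$, so that $Y_C$ is a closed subspace.*

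(b) *If $h_k\rightharpoonup h$ and $\sup_{y\in C}\langle y-c,Jh_k\rangle\to0$, then $h\in Z_C(c)$.*

*Proof.* (a) The cone $Z_C(c)$ is the fixed point set of $Rh=(I-\pi_C)(c+h)$. Also $N_C(c)\cap(-N_C(c))=V_C^\perp$.

(b) The vectors $d_k=h_k-Rh_k=\pi_C(c+h_k)-c$ are bounded. They satisfy $\langle d_k,J(h_k-d_k)\rangle\ge0$ and $\limsup_k\langle d_k,Jh_k\rangle\le0$. Hence

$$\limsup_k\langle d_k,Jh_k-J(h_k-d_k)\rangle\le0,$$

and so $d_k\to0$. Lemma 2.1(c) gives $Rh=h$. □

Next, we describe the norms. Let $(X,|\cdot|)$ be separable, uniformly convex and uniformly smooth, with closed unit ball $B$. Every separable uniformly smooth space has an equivalent norm of this kind [7, Chapter IV]. The dual norm is also written $|\cdot|$.

The continuous seminorms on $X^\star$ form a complete metric space under uniform convergence on the unit ball. Let $\mathcal P$ be the open subset of equivalent norms. Let $\mathcal P_+$ be the closed subset of norms $|\cdot|+q$, where $q$ is a continuous seminorm. Both are Baire spaces.

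For $p\in\mathcal P$, let $E_p$ be $X$ with the norm $\|\cdot\|$ whose dual norm is $p$. This correspondence is a homeomorphism of $\mathcal P$ onto the space of equivalent norms on $X$.

**Lemma 2.5.** *Let $(Z,|\cdot|)$ be uniformly smooth and let $q$ be a continuous seminorm on $Z^\star$. Let $\|\cdot\|$ be the norm on $Z$ with dual norm $|\cdot|+q$, and let $|\cdot|\le M\|\cdot\|$. Then*

$$\rho_{(Z,\|\cdot\|)}(t)\le2\rho_{(Z,|\cdot|)}(4Mt),\quad0<t\le\tfrac12.\tag{3}$$

*Proof.* Write $\rho=\rho_{(Z,|\cdot|)}$. The new unit ball is $B_Z+D$, where $B_Z$ is the old one and $D$ is the closed convex symmetric set with support function $q$.

Let $\|x\|=1$, and write $x=b+d$ with $b\in B_Z$, $d\in D$. Choose $f$ with $\langle x,f\rangle=|f|+q(f)=1$. Then $\langle b,f\rangle=|f|$ and $|b|=1$. For $e\in\ker f$ we have $|b\pm e|\ge1$, and so

$$\|x+e\|\le|b+e|\le1+2\rho(|e|).$$

If $\|y\|\le t$, write $y=\alpha x+e$ with $\alpha=\langle y,f\rangle$. Then $e\in\ker f$, $|\alpha|\le t$ and $|e|\le2Mt$. Hence $\|x\pm y\|\le(1\pm\alpha)(1+2\rho(4Mt))$. Adding these inequalities gives (3). □

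**Definition 2.3.** Let $u\in X$, $|u|=1$ and $n\in\mathbb N$. A norm $p\in\mathcal P$ has an *$n$-corner in the direction $u$* if there exist $\epsilon>0$, $r\in(0,1)$ and vectors $x_w\in X$, indexed by $w\in X^\star$ with $|w|=1$, such that

$$\sup_{|w|=1,\ |f|\le r}\Big|\,p(w+f)-\langle x_w,w+f\rangle-\epsilon|\langle u,w+f\rangle|\,\Big|<\frac{\epsilon r}{n}.\tag{4}$$

Condition (4) concerns one scale only, so a smooth norm can satisfy it. Fix a countable dense subset $U$ of the unit sphere of $X$. Let $\mathcal G$ be the set of $p\in\mathcal P$ such that $E_p$ is uniformly convex and uniformly smooth, and $p$ has an $n$-corner in the direction $u$ for all $n\in\mathbb N$ and $u\in U$.

**Lemma 2.6.** *If $\mathcal M=\mathcal P$ or $\mathcal M=\mathcal P_+$, then $\mathcal G\cap\mathcal M$ is a dense $G_\delta$ subset of $\mathcal M$.*

*Proof.* The part about convexity and smoothness is standard (cf. [8]). A norm is uniformly smooth if and only if for every $n$ there is $t>0$ with $\rho(t)<t/n$. This is a $G_\delta$ condition. By Lemma 2.5, $E_p$ is uniformly smooth for every $p\in\mathcal P_+$. It is also uniformly smooth for the norms $p=p_0+\delta|\cdot|$, which are dense in $\mathcal P$.

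The space $E_p$ is uniformly convex if and only if $p$ is uniformly smooth. Lemma 2.5 with $Z=X^\star$ shows that the dual of $\|\cdot\|+\delta|\cdot|$ is uniformly smooth. So uniformly smooth norms are dense in $\mathcal P$. They are dense in $\mathcal P_+$ as well: given $|\cdot|+q$, approximate $q+\delta|\cdot|$ by a uniformly smooth $q_1\in\mathcal P$ and take $|\cdot|+q_1$.

For fixed $u$ and $n$, having an $n$-corner is an open condition. Let $p_0\in\mathcal M$ be uniformly smooth and let $\epsilon>0$. Put $p=p_0+\epsilon|\langle u,\cdot\rangle|\in\mathcal M$ and $x_w=p_0'(w)$. The left side of (4) is then $o(r)$, so (4) holds for small $r$. As $\epsilon$ is arbitrary, the condition is also dense. Baire's theorem completes the proof. □

For $p\in\mathcal G$, the derivative of $p$ at $f\ne0$ is $p'(f)=J^{-1}f/p(f)$, where $J$ is the duality mapping of $E_p$.

**Lemma 2.7.** *Let $p\in\mathcal G$ satisfy (4), and let $|w|=1$, $|f|\le r/2$.*

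(a) *$p'(w+f)-x_w\in\epsilon\big([-1,1]u+\frac4nB\big)$.*

(b) *If $\sigma\in\{-1,1\}$, $0<\theta\le1$ and $\sigma\langle u,w+f\rangle\ge\theta r/4$, then*

$$|p'(w+f)-x_w-\sigma\epsilon u|\le\frac{8\epsilon}{n\theta}.$$

*Proof.* Put $x=p'(w+f)-x_w$. For $e\in X^\star$ with $|e|\le r/2$, convexity of $p$ and (4) give

$$\langle x,e\rangle\le\epsilon\big(|\langle u,w+f+e\rangle|-|\langle u,w+f\rangle|\big)+\frac{2\epsilon r}{n}.\tag{5}$$

Taking $|e|=r/2$ and using homogeneity, we obtain $\langle x,e\rangle\le\epsilon|\langle u,e\rangle|+4\epsilon|e|/n$ for all $e$. The right side is the support function of the closed convex set in (a), which proves (a).

For (b), take $|e|=\theta r/4$. The difference of absolute values in (5) then equals $\sigma\langle u,e\rangle$. □

## 3. Main results

We first recall the finite-dimensional linear result.

**Theorem 3.1** ([3])**.** *Let $3\le n<\infty$. Every norm on $\mathbb R^n$ can be approximated by norms for which no subspace $Y$ with $2\le\dim Y\le n-1$ is the range of a norm-one projection.*

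**Remark 3.1.** A finite-dimensional convex set has interior points in its affine hull, so it can be studied through tangent hyperplanes. In infinite dimension this fails for the usual constraint sets, such as positive cones and order intervals in $\ell_2$. Excluding linear projections therefore does not by itself exclude such retracts. Step 2 below overcomes this difficulty.

Our principal theorem is the following.

**Theorem 3.2.** *Let $X$ be a separable, uniformly convex and uniformly smooth real Banach space with $3\le\dim X\le\infty$. Let $\mathcal M=\mathcal P$ or $\mathcal M=\mathcal P_+$. For every $p$ in a dense $G_\delta$ subset of $\mathcal M$, the space $E=E_p$ is uniformly convex and uniformly smooth, and has the following properties.*

(i) *For a nonempty closed convex $K\subset E$, inequality (2) is solvable for every $z\in E$ if and only if $K=E$ or $K$ is an interval.*

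(ii) *A nonexpansive mapping $R:E\to E$ which fixes three non-collinear points is the identity. The nonexpansive retracts of $E$ are exactly $E$ and the intervals.*

(iii) *If $\Omega\subset E$ is open and $F:\Omega\to2^E$ is accretive, then $F(x)$ is a singleton for all but countably many $x\in\Omega$.*

(iv) *If $A$ is m-accretive and $D(A)$ is not contained in a line, then $D(A)$ is dense in $E$, and $A(x)$ is a singleton for all but countably many $x\in D(A)$.*

*Proof.* By Lemma 2.6, it suffices to consider $p\in\mathcal G$.

**Step 1.** *If $C\in\mathcal C(E)$ is not a singleton, then $\operatorname{codim}V_C\le1$ and $\dim Y_C\le1$.*

Suppose that $W=V_C^\perp$ has dimension at least two, and let $u\in U\setminus V_C$. Choose $w,f\in W$ with $|w|=|f|=1$, $\langle u,w\rangle=0$ and $\theta:=\langle u,f\rangle>0$. Given $n$, take $\epsilon,r$ as in (4). By Lemma 2.7(b),

$$\big|p'(w+\tfrac r2f)-p'(w-\tfrac r2f)-2\epsilon u\big|\le\frac{16\epsilon}{n\theta}.$$

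Both derivatives belong to $Y_C=J^{-1}(W)$, which is a closed subspace by Lemma 2.4(a). Dividing by $2\epsilon$ and letting $n\to\infty$, we get $u\in Y_C$.

The set $U\setminus V_C$ is dense in the unit sphere, so $Y_C=E$. Hence $W=E^\star$ and $C$ is a singleton, a contradiction. Thus $\dim W\le1$, and $\dim Y_C\le1$ by homogeneity of $J$.

**Step 2.** *Every $C\in\mathcal C(E)$ has an interior point relative to its closed affine hull.*

We may assume that $\dim E=\infty$ and that $C$ is not a singleton. Take a dense sequence $\{y_i\}$ in $C$ and numbers $\lambda_i>0$ with $\sum\lambda_i=1$ and $\sum\lambda_i\|y_i\|<\infty$. A functional which attains its maximum over $C$ at $\sum\lambda_iy_i$ is constant on $C$. After translating this point to the origin, we have

$$0\in C\subset V_C,\qquad N_C(0)=V_C^\perp,\qquad Z_C(0)=Y_C.\tag{6}$$

Suppose that $0$ is not interior to $C$ in $V_C$. Choose $v_k\in V_C\setminus C$ with $v_k\to0$, and put

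$$c_k=\pi_Cv_k,\qquad e_k=\frac{v_k-c_k}{\|v_k-c_k\|}\in V_C.$$

Then $c_k\to0$ and $Je_k\in N_C(c_k)$. Along a subsequence $Je_k\rightharpoonup w$, and $w\in N_C(0)=V_C^\perp$. Since $\langle e_k,Je_k-w\rangle=1$, the numbers $|Je_k-w|$ are bounded away from zero. So the functionals $w_k=(Je_k-w)/|Je_k-w|$ satisfy

$$|w_k|=1,\qquad w_k\rightharpoonup0,\qquad w_k\in N_C(c_k),\qquad\sup_{y\in C}\langle y,w_k\rangle\to0.\tag{7}$$

A normalized weakly null sequence has two linearly independent terms. Denote two such terms by $f_+\in N_C(c_+)$ and $f_-\in N_C(c_-)$. We claim that

$$\{u\in X:\langle u,f_+\rangle\ge0\ge\langle u,f_-\rangle\}\subset Z_C(c_+)\cup(-Z_C(c_-)).\tag{8}$$

The right side is a closed cone, and $f_+,f_-$ are independent. So it is enough to consider $u\in U$ with

$$\theta:=\min\{\langle u,f_+\rangle,-\langle u,f_-\rangle\}>0.$$

Fix $n$ and take $\epsilon,r,x_w$ as in (4). The sequence $\{x_{w_k}\}$ is bounded by Lemma 2.7(a). Passing to a subsequence, we may assume that

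$$x_{w_k}\rightharpoonup\bar x,\qquad p'(w_k)\rightharpoonup h_0,\qquad p'(w_k+\tfrac r2f_\pm)\rightharpoonup h_\pm.$$

By (7),

$$0\le\sup_{y\in C}\langle y-c_\pm,w_k+\tfrac r2f_\pm\rangle\le\sup_{y\in C}\langle y,w_k\rangle-\langle c_\pm,w_k\rangle\to0.$$

Also $|w_k+\frac r2f_\pm|\ge\frac12$. Hence Lemma 2.4(b) gives $h_\pm\in Z_C(c_\pm)$. In the same way, $h_0\in Z_C(0)=Y_C$. The convex cones $Z_C(c_\pm)$ contain the subspace $Y_C$, so

$$h_\pm-h_0\in Z_C(c_\pm).\tag{9}$$

Since $\langle u,w_k\rangle\to0$, we have $\pm\langle u,w_k+\frac r2f_\pm\rangle\ge\theta r/4$ for large $k$. Both parts of Lemma 2.7 pass to weak limits. Thus, for some $\lambda\in[-1,1]$,

$$|h_0-\bar x-\lambda\epsilon u|\le\frac{4\epsilon}n,\qquad|h_\pm-\bar x\mp\epsilon u|\le\frac{8\epsilon}{n\theta}.$$

Consequently,

$$|h_+-h_0-(1-\lambda)\epsilon u|\le\frac{12\epsilon}{n\theta},\qquad|h_--h_0+(1+\lambda)\epsilon u|\le\frac{12\epsilon}{n\theta}.\tag{10}$$

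One of the numbers $1-\lambda$, $1+\lambda$ is at least $1$. By (9) and (10), the $|\cdot|$-distance from $u$ to the right side of (8) is at most $12/(n\theta)$. As $n$ is arbitrary, (8) follows.

Put $L=\ker f_+\cap\ker f_-$. By (8), $L$ is the union of the closed convex cones

$$L_+=L\cap Z_C(c_+),\qquad L_-=L\cap(-Z_C(c_-)).$$

If $L_+\ne L$, some nonzero $\varphi\in L^\star$ is nonpositive on $L_+$. Then $L_-$ contains $\{\varphi>0\}$ and, being closed, contains $\ker\varphi$. In either case, one of the two cones contains a subspace of codimension at most three in $E$. By Lemma 2.4(a), this infinite-dimensional subspace lies in $Y_C$. This contradicts Step 1.

**Step 3.** *Every cone $C\in\mathcal C(E)$ with vertex $0$ and $C\ne\{0\}$ contains a closed hyperplane.*

If $C=V_C$, this follows from Step 1. Suppose that $C\ne V_C$. Since $\dim V_C\ge2$, the set $V_C\setminus\{0\}$ is connected, so $C$ has a nonzero relative boundary point $c$. By Step 2, there is $f\in N_C(c)$ which does not vanish on $V_C$. Its maximum on the cone $C$ is zero.

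By Lemma 2.2(c), $C_1=C\cap\ker f$ is a nonzero cone in $\mathcal C(E)$. Since $V_{C_1}$ is a proper subspace of $V_C$, Step 1 shows that it is a hyperplane. If $C_1\ne V_{C_1}$, the same argument gives a nonzero cone $C_2\in\mathcal C(E)$ with $\operatorname{codim}V_{C_2}\ge2$, contrary to Step 1. Hence $C$ contains the hyperplane $C_1$.

**Step 4.** *If $A$ is accretive and some $A(x)$ contains a closed affine hyperplane, then $D(A)$ lies in a line.*

Let $c+\ker f\subset A(x)$ with $f\neq0$, and let $v\in A(y)$. Then $\langle c+e-v,J(x-y)\rangle\ge0$ for all $e\in\ker f$. Hence $J(x-y)\in\mathbb Rf$, that is, $y\in x+\mathbb RJ^{-1}f$.

**Step 5.** *Proof of (i) and (ii).*

Suppose that (2) is solvable for every $z$. Define an operator with domain $K$ by

$$A(x)=\{v\in E:\langle v,J(y-x)\rangle\le0,\ \forall y\in K\}.$$

It is accretive, its values are cones, and (2) means that $z\in x+A(x)$. Thus $A$ is m-accretive. If $K\ne E$, a point $z\notin K$ produces a value $A(x)\ne\{0\}$. By Lemma 2.2(b) and Step 3, this value contains a closed hyperplane. By Step 4, $K$ is an interval.

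Conversely, the case $K=E$ is trivial. Let $K=\{a+te:t\in\Lambda\}$, where $\|e\|=1$ and $\Lambda\subset\mathbb R$ is a closed interval. Let $\tau$ be the point of $\Lambda$ nearest to $\langle z-a,Je\rangle$. Then $x=a+\tau e$ solves (2). This proves (i). By Lemma 2.1(a), it also shows that intervals are sunny nonexpansive retracts.

By Lemma 2.1(a)–(b) and (i), a nonempty fixed point set of a nonexpansive $R:E\to E$ is $E$ or an interval. This proves (ii).

**Step 6.** *Every $C\in\mathcal C(E)$ is a singleton, is a closed affine hyperplane, or has nonempty interior.*

By Steps 1 and 2, it remains to exclude the case in which $V_C$ is a hyperplane and $C$ is smaller than its closed affine hull. In that case $C$ has a relative boundary point $c$. By Step 2, $N_C(c)$ contains a functional outside the line $V_C^\perp$. So $Z_C(c)$ contains the line $Y_C$ and a point outside it. By Lemma 2.4(a) and (ii), $Z_C(c)=E$. Then $C=\{c\}$, a contradiction.

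**Step 7.** *Proof of (iii) and (iv).*

Values of an accretive operator $A$ at distinct points have disjoint interiors. Indeed, if $c\in(\operatorname{int}A(x))\cap A(y)$, then $c-t(x-y)\in A(x)$ for small $t>0$, and accretivity gives $x=y$. Since $E$ is separable, only countably many values have nonempty interior.

For (iii), cover $\Omega$ by countably many open balls contained in $\Omega$, and apply Lemma 2.3 on each ball. The values of $\widehat F$ are bounded, so none is a hyperplane. By Step 6, all but countably many are singletons. The same then holds for $F$.

For (iv), Step 4 shows that no value of $A$ is a hyperplane. The countability assertion follows from Lemma 2.2(b) and Step 6.

Finally, put $R_k=(I+A/k)^{-1}$. For $v\in A(x)$ and $z\in E$,

$$\|R_kz-x\|\le\|z-x\|+\|v\|/k.\tag{11}$$

The pointwise weak limit of $R_k$ along a free ultrafilter is therefore well defined, is nonexpansive and fixes $D(A)$. By (ii), it is the identity. By (11) and uniform convexity, $R_kz\to z$ in norm along the ultrafilter. Since $R_kz\in D(A)$, the domain is dense. □

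**Remark 3.2.**

(a) Assertion (iii) is optimal. Let $G(x)=\{x/\|x\|\}$ for $x\ne0$, and let $G(0)$ be the closed unit ball. If $x\ne0$, $\|x\|\ge\|y\|$ and $v\in G(y)$, then

$$x-\|x\|v=(x-y)-(\|x\|-\|y\|)v.$$

The last term has norm at most $\|x-y\|$, so $G$ is accretive. For any countable set $\{x_i\}$, the mapping $F(x)=x+\sum_i2^{-i}G(x-x_i)$ is strongly accretive. Its values are closed, bounded and convex, and it is multi-valued exactly on $\{x_i\}$.

(b) The condition $\dim X\ge3$ is needed, because every nonempty closed convex subset of a normed plane is a nonexpansive retract [12]. Separability is needed too: in a reflexive space, every separable subspace lies in the separable range of a norm-one projection [15].

Taking $\mathcal M=\mathcal P_+$, we obtain examples within the class of spaces considered in [13].

**Corollary 3.1.** *Let $X$ be as in Theorem 3.2, with $\rho_X(t)\le ct^2$; for example, $X=\ell_2$ or $X=L^q[0,1]$ with $2\le q<\infty$. For every $\eta>0$, there is a norm with $(1+\eta)^{-1}|x|\le\|x\|\le|x|$ such that $E=(X,\|\cdot\|)$ has properties (i)–(iv), and $\rho_E(t)\le c't^2$ for some $c'$.*

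*Proof.* Choose $p\in\mathcal G\cap\mathcal P_+$ within distance $\eta$ of $|\cdot|$. Use (3) for $t\le\frac12$, and $\rho_E(t)\le t$ for larger $t$. □

For MQVI (1), Theorem 3.2 gives the following result.

**Corollary 3.2.** *Let $E$ be one of the spaces given by Theorem 3.2.*

(a) *Under Assumption 2.1, either $K(x)=E$ for all $x$, or every $K(x)$ is an interval $\{a(x)+te(x):t\in\Lambda(x)\}$ with $\|e(x)\|=1$. In the first case, (1) is the inclusion $0\in F(x)$. In the second, it is the problem of finding $x\in E$, $\xi\in F(x)$ and $\tau\in\Lambda(x)$ such that*

$$g(x)=a(x)+\tau e(x),\qquad(t-\tau)\langle\xi,Je(x)\rangle\ge0,\quad\forall t\in\Lambda(x).$$

(b) *Suppose that $g$ is a bijection of $E$, and that $\langle\xi-\zeta,J(g(x)-g(y))\rangle\ge0$ whenever $\xi\in F(x)$ and $\zeta\in F(y)$. Then $F$ is single-valued outside a countable set.*

*Proof.* (a) Each $K(x)$ is $E$ or an interval by (ii). If $K(x)=E$ and $K(y)$ is an interval, then $\|P_{K(x)}z-P_{K(y)}z\|\ge d(z,K(y))$ is unbounded in $z$. This contradicts Assumption 2.1. The two forms of (1) follow from the surjectivity and homogeneity of $J$.

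(b) Apply (iii) to $F\circ g^{-1}$. □

For linear projections, uniform smoothness can be dropped. Every separable Banach space has an equivalent norm which is smooth and strictly convex [6], so the next theorem applies to all of them.

**Theorem 3.3.** *Let $(X,|\cdot|)$ be a separable, smooth and strictly convex real Banach space, and let $\eta>0$. There is a norm with $|x|\le\|x\|\le(1+\eta)|x|$ for which every norm-one linear projection, on $X$ or on any subspace of $X$, is the identity or has rank one.*

*Proof.* Fix a countable weak$^\star$ dense subset of the dual unit ball. Let $\{f_m\}$ run through it, taking each value infinitely often. Put $k_m=2^{m^2}$ and $a_m=\eta2^{-m}/k_m$, so that

$$\frac1{k_m}\sum_{l<m}k_l\to0,\qquad\frac1{a_m}\sum_{l>m}a_l\to0.\tag{12}$$

Define

$$\|x\|=|x|+\sum_{m=1}^\infty a_m\sum_{i=1}^{k_m}\max\Big\{|\langle x,f_m\rangle|,\ \frac i{k_m}|x|\Big\}.$$

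This is a norm with the stated bounds. Suppose that some norm-one projection has rank at least two and a nonzero kernel. Take a two-dimensional subspace $Y$ of its range, and $z$ in its kernel with $|z|=1$. Then

$$\|y+tz\|\ge\|y\|,\quad\forall y\in Y,\ t\in\mathbb R.\tag{13}$$

Let $\Gamma=\{y\in Y:|y|=1\}$, and let $d(y)$ be the derivative of $|\cdot|$ at $y\in\Gamma$ in the direction $z$. By smoothness, $d$ is continuous, and $|d|\le1$. Let $\Gamma_m$ be the set of $y\in\Gamma$ such that $|\langle y,f_m\rangle|=i/k_m$ for some $1\le i\le k_m$. By strict convexity, a line meets $\Gamma$ in at most two points. So $\Gamma_m$ has at most $4k_m$ elements.

For $y\in\Gamma\setminus\bigcup_m\Gamma_m$, the maximum with indices $m,i$ has, in the direction $z$, the two-sided derivative

$$\psi_{m,i}(y)=\begin{cases}\operatorname{sgn}(\langle y,f_m\rangle)\,\langle z,f_m\rangle,&|\langle y,f_m\rangle|>i/k_m,\\ (i/k_m)\,d(y),&|\langle y,f_m\rangle|<i/k_m.\end{cases}$$

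All difference quotients are bounded by $1$, and $\sum a_mk_m<\infty$. Hence we may differentiate term by term, and (13) gives

$$d(y)+\sum_ma_m\sum_i\psi_{m,i}(y)=0,\quad\forall y\in\Gamma\setminus\bigcup_m\Gamma_m.\tag{14}$$

Choose $f$ in the countable dense set such that $\delta:=|\langle z,f\rangle|>0$ and $f|_Y\ne0$. Put $\beta=\min\{\delta/2,\max_\Gamma f\}>0$, and let $m$ be large with $f_m=f$. At least $\beta k_m-1$ of the levels $i/k_m$ lie in $(0,\beta)$, and $f$ takes each of them on $\Gamma$. By (12), there are $i_0$ and $y_0\in\Gamma\setminus\bigcup_{l<m}\Gamma_l$ such that

$$0<\langle y_0,f\rangle=i_0/k_m<\beta.$$

The line $\{f=i_0/k_m\}$ meets the interior of the unit disc of $Y$, so $\Gamma$ crosses it at $y_0$. Let $y$ tend to $y_0$ in (14) from each side of this line, and subtract the two limits.

The function $\psi_{l,i}$ is continuous at $y_0$ unless $|\langle y_0,f_l\rangle|=i/k_l$. This equality holds for no $i$ when $l<m$, only for $i=i_0$ when $l=m$, and for at most one $i$ when $l>m$. Therefore

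$$\frac\delta2\,a_m\le a_m\Big|\langle z,f\rangle-\frac{i_0}{k_m}d(y_0)\Big|\le2\sum_{l>m}a_l.$$

For large $m$ this contradicts (12). □

**Remark 3.3.** Theorem 3.2 concerns typical norms. It does not apply to Hilbert norms or to the usual norms of $L^q[0,1]$, for which order intervals are nonexpansive retracts. Corollaries 3.1 and 3.2 do not contradict the convergence theorem of [13]. They show that its hypothesis $\rho_E(t)\le ct^2$ guarantees no admissible constraint sets other than intervals and $E$. We do not know whether every separable Banach space of dimension at least three has an equivalent norm with the nonlinear property (ii).
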